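# Gated Truncation Attains the Minimax Regret of Frequency-Aware Sparse Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-aware truncation protects rare features by weighting the $L_1$ penalty of each feature with the $L_p$ norm of its past subgradient steps. Oiwa, Matsushima and Nakagawa proved $O(\sqrt T)$ regret for this objective, assuming bounded iterates and, for $p\le2$, clipped weights. We determine the minimax rate for every $p\ge1$, every clipping level and every dimension $d$. If $p<2$ and the penalty weights are not clipped below the subgradient bound, the rate is $\Theta\big(T^{p/4}\sqrt{\log(1+\min\{d,T\})}\big)$. In every other case it is $\Theta(\sqrt T)$. The upper bound is attained by a new gated truncation method. It holds on every time interval and needs no curvature, no assumption on the iterates and no knowledge of the horizon. The original method has regret $\Omega(\sqrt T)$ for every $p$, so the improvement requires a different algorithm.

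**Keywords:** Online Learning, $L_1$-regularization, Frequency-Aware Truncation, Minimax Regret, Composite Objectives.

## 1 Introduction

An online learner reads one instance at a time and revises its weight vector after each. When the instances have many features, an $L_1$ penalty is commonly added to keep the model small. The standard methods alternate a subgradient step with a truncation step, and their regret after $T$ rounds is $O(\sqrt T)$ [7, 14].

A uniform penalty removes rare features first, however informative they are. Oiwa, Matsushima and Nakagawa [15] therefore made the penalty of a feature proportional to the $L_p$ norm of its past subgradient steps. Their main theorem states that the resulting method, SGFT, still has $O(\sqrt T)$ regret. To our knowledge, no better worst-case rate has been proved for this objective.

Existing analyses treat the growth of the penalty as something to be bounded. However, this growth also restricts the adversary, because every subgradient raises the future price of the features it touches. In this paper, we find how much that restriction is worth. For unclipped weights and $1\le p<2$, the minimax regret is of order

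$$T^{p/4}\sqrt{\log(1+\min\{d,T\})}.$$

For $p=1$, this is $T^{1/4}$ in fixed dimension and at most $T^{1/4}\sqrt{\log T}$ in any dimension. The logarithm is necessary, although both the subgradients and the comparator are measured in the Euclidean norm.

Section 2 describes the problem and earlier work. Section 3 shows why SGFT cannot reach this rate, then presents our method and its regret bound. Section 4 gives matching lower bounds. Section 5 compares the guarantees, and Section 6 concludes. The lemmas and theorems are proved in the Appendix.

**Table 1.** Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $x^{(j)}$ | $j$-th entry of $\mathbf x$ | $G$ | subgradient bound |
| $\lVert\mathbf x\rVert$ | Euclidean norm | $D$ | comparator bound |
| $[x]_+$ | $\max\{x,0\}$ | $V$ | clipping level |
| $x^-$ | $\max\{-x,0\}$ | $\mathbf e_j$ | $j$-th unit vector |

## 2 Linear Sparse Online Supervised Learning

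### 2.1 Problem Setting

Fix $\lambda,c>0$, $p\in[1,\infty]$ and $V\in(0,\infty]$. Round $t$ proceeds as follows.

1. The learner chooses $\mathbf w_t\in\mathbf R^d$.
2. The adversary chooses a convex loss $\ell_t$ and reveals $\mathbf g_t\in\partial\ell_t(\mathbf w_t)$ with $\|\mathbf g_t\|\le G$.
3. The learner pays $\ell_t(\mathbf w_t)+r_t(\mathbf w_t)$.

The regularization term is the one used by SGFT:

$$r_t(\mathbf w)=\sum_{j=1}^d a_t^{(j)}|w^{(j)}|,\qquad a_t^{(j)}=\lambda\min\{h_{t,p}^{(j)},V\},\qquad h_{t,p}^{(j)}=\Big(\sum_{s=1}^t\Big|\frac{c\,g_s^{(j)}}{\sqrt s}\Big|^p\Big)^{1/p}.\tag{1}$$

Here $\mathbf a_0=\mathbf 0$, the last expression is a maximum when $p=\infty$, and $V=\infty$ means no clipping. We regard $c$ as a parameter of the objective, so (1) stays the same whatever step sizes the learner uses. The regret on an interval of rounds $I$ is

$$R_I(\mathbf u)=\sum_{t\in I}\big\{\ell_t(\mathbf w_t)+r_t(\mathbf w_t)-\ell_t(\mathbf u)-r_t(\mathbf u)\big\}.$$

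As in [15], the comparator pays the penalty generated along the learner's run. We consider all comparators with $\|\mathbf u\|\le D$.

Put

$$\kappa=\lambda c,\qquad N_T=(T/\kappa^2)^{\min\{p,2\}/2}.$$

The triangle inequality gives

$$0\le a_t^{(j)}-a_{t-1}^{(j)}\le\kappa|g_t^{(j)}|/\sqrt t.\tag{2}$$

We call the penalty **self-limiting** if $p\le2$ and $\lambda V\ge G$. This includes every unclipped penalty with $p\le2$.

Dividing the weight vectors by $D$, and $\mathbf g_t,\mathbf a_t,V$ by $G$, divides the regret by $DG$ and leaves $\kappa$ unchanged. We therefore take $D=G=1$ in the examples, the algorithm, the lemmas and the proofs.

### 2.2 Related Works

Duchi and Singer [7] and Langford et al. [14] analyzed two-step truncation for a fixed penalty, building on Zinkevich [21]. Xiao [20] gave the dual averaging counterpart.

The closest work is Theorem 1 of Oiwa et al. [15]. It takes $V<\infty$ for $p\le2$ and $V=\infty$ for $p>2$. It assumes that the subgradients of $\ell_t$ and $r_t$ have norm at most $U$, and that all iterates lie within distance $D$ of the best fixed vector $\mathbf w^*$. Its conclusion for SGFT is

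$$R_{[1,T]}(\mathbf w^*)\le2UD+\big(D^2/2c+8U^2c\big)\sqrt T.$$

When $\mathbf w_1=\mathbf 0$, these assumptions imply $\|\mathbf w^*\|\le D$, so our comparator class contains $\mathbf w^*$. The same authors later carried the idea over to dual averaging, again with $O(\sqrt T)$ regret [16, 17].

Composite mirror descent [6] removes the dependence on the subgradients of the penalty. Joulani et al. [11] give a general analysis that covers time-varying penalties. AdaGrad [5] adapts to the observed subgradients, and parameter-free methods [3, 10] adapt to the comparator. None of these analyses uses the link (1) between subgradients and penalty, and their stated worst-case rate is $\sqrt T$.

Our method uses several known devices.

- Splitting weights into positive and negative parts follows [13].
- Learning a direction and a magnitude separately follows [3].
- The gate is a Prod update [2] with a floor in the spirit of fixed share [9]. Its analysis uses a shifted entropy, as in [10].
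- Gates that protect a baseline predictor appear in [4, 12, 19].
- Paying for the gate's second-order term through a surrogate loss is an idea of MetaGrad [8].

The new ingredients are the localization property of the penalty (Lemma 1), its use to obtain the optimal dependence on $d$, and the lower bound construction.

## 3 Gated Truncated Methods

With step sizes $\eta_t$ and $\mathbf w_1=\mathbf 0$, SGFT updates

$$w_{t+1}^{(j)}=\operatorname{sign}\big(w_t^{(j)}-\eta_tg_t^{(j)}\big)\Big[\big|w_t^{(j)}-\eta_tg_t^{(j)}\big|-\eta_ta_t^{(j)}\Big]_+.$$

Two examples with linear losses show the limits of this rule, for all $p$ and $V$. Subgradients that are not specified are zero.

*Small steps react too slowly.* Suppose $\eta_t\le C/\sqrt T$ for all $t>T/2$. Let $\mathbf g_t=-\mathbf e_1$ in the last $\lfloor\sqrt T/(4\max\{C,2\kappa,1\})\rfloor$ rounds. In these rounds, $w_t^{(1)}$ and $a_t^{(1)}$ stay in $[0,1/4]$. Each of them adds $(1-w_t^{(1)})(1-a_t^{(1)})\ge9/16$ to the regret against $\mathbf e_1$. In particular, the original choice $\eta_t=c/\sqrt t$ has regret $\Omega(\sqrt T)$ already for $d=1$.

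*Large steps follow noise.* Suppose $\eta_t\ge1/\sqrt T$ for all $t\le T/2$, and let $d\ge T/4$. Group the rounds in $(4\kappa^2,T/2]$ into consecutive pairs. Give each pair a fresh feature $j$ and the subgradients $-\mathbf e_j,\mathbf e_j$. After the first round of the pair, the weight of $j$ is at least $\eta_t/2$. Each pair therefore costs at least $1/(2\sqrt T)$, and the regret against $\mathbf 0$ is $\Omega(\sqrt T)$.

Every nonincreasing schedule fixed in advance falls under one of these examples with $C=1$. Our method takes large steps and controls the resulting noise with a scalar gate.

### 3.1 Subgradient Method with Gated Truncation

We call the method SGGT. It plays $\mathbf w_t=\mathbf 0$ while $t\le\kappa^2$. The remaining rounds are divided into epochs

$$E_n=\{t:\max\{n/2,\kappa^2\}<t\le n\},\qquad n=1,2,4,\dots$$

The internal state is reset at the start of each epoch. The penalty (1) is never reset. In a nonempty epoch we have $N_n>1$, and we set

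$$M=\lceil2N_n\rceil,\qquad k=\min\{d,n\},\qquad L=3+\lceil\log_2k\rceil.$$

**The two-step routine.** Index $\mathbf R^{2d}$ by pairs $(j,\sigma)$ with $\sigma=\pm1$. Let $W_+=\{\mathbf v\ge\mathbf 0:\|\mathbf v\|\le1\}$. The projection onto $W_+$ is $\Pi(\mathbf x)=[\mathbf x]_+/\max\{1,\|[\mathbf x]_+\|\}$.

The routine has parameters $\eta>0$ and $\beta\in[0,1]$. Before round $t$, it receives a set $F_t$ of features. For $j\in F_t$, define

$$\alpha_t^{(j,\sigma)}=a_{t-1}^{(j)},\qquad f_t^{(j,\sigma)}=\sigma g_t^{(j)}+a_t^{(j)},\qquad z_t^{(j,\sigma)}=f_t^{(j,\sigma)}+\beta|g_t^{(j)}|.$$

For $j\notin F_t$, these entries are zero. Starting from the zero vector, the routine truncates before the round and takes a subgradient step after it:

$$\mathbf v_t=\Pi(\mathbf v_{t-1/2}-\eta\boldsymbol\alpha_t),\qquad\mathbf v_{t+1/2}=\Pi\big(\mathbf v_t-\eta(\mathbf z_t-\boldsymbol\alpha_t)\big).\tag{3}$$

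Its proposal $\mathbf o_t\in\mathbf R^d$ has entries $v_t^{(j,+1)}-v_t^{(j,-1)}$ for $j\in F_t$, and zero elsewhere. Thus $\|\mathbf o_t\|\le1$.

Each epoch is of one of three types.

**Plain epoch:** the penalty is not self-limiting, or $ML>n$. Run the routine on all features with $\eta=1/\sqrt{5n}$ and $\beta=0$, and play its proposal.

**Idle epoch:** the epoch is not plain, and $M<L$. Play $\mathbf 0$.

**Gated epoch:** all remaining cases. Set

$$\eta=\frac1{\sqrt{5ML}},\qquad\beta=\sqrt{\frac LM},\qquad\gamma=\frac\beta8,\qquad\theta=\begin{cases}1/d&d\le M,\\0&d>M.\end{cases}$$

At round $t$, feature $j$ is *young* if $a_{t-1}^{(j)}<\theta$, *mature* if $\theta\le a_{t-1}^{(j)}<1$, and *retired* if $a_{t-1}^{(j)}\ge1$.

Run one copy of the routine on the young features with parameters $(\eta,0)$, and mark its variables with primes. Run a second copy on the mature features with parameters $(\eta,\beta)$. The gate $m_t$ starts at zero. Let $\chi_t=1$ if $\langle\boldsymbol\alpha_t,\mathbf v_t\rangle\le1$, and $\chi_t=0$ otherwise. Play

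$$\mathbf w_t=\mathbf o_t'+\chi_tm_t\mathbf o_t,\tag{4}$$

and then update

$$y_t=\chi_t\langle\mathbf f_t,\mathbf v_t\rangle,\qquad m_{t+1}=\min\Big\{1,\big[m_t-\gamma y_t(m_t+1/k)\big]_+\Big\}.\tag{5}$$

The two proposals have disjoint supports, so $\|\mathbf w_t\|\le\sqrt2$. Truncation produces exact zeros, and retired features always have weight zero.

### 3.2 Regret Analysis of SGGT

The key observation concerns a feature whose subgradients keep paying for its penalty. Until it retires, the sum of its absolute subgradients must double every $M$ rounds. The bound $\|\mathbf g_t\|\le1$ then confines almost all useful activity, over all such features together, to two short windows.

**Lemma 1.** *Let the penalty be self-limiting, and let $I\subseteq E_n$ be an interval with last round $\bar t$. Let $A$ be a set of features, each with a starting round $s_j\in I$ such that*

$$\sum_{t=s_j}^{\tau}\big(|g_t^{(j)}|-a_t^{(j)}\big)>0\qquad\text{for all }\tau\in[s_j,\bar t].\tag{6}$$

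*Put $b_t^{(j)}=|g_t^{(j)}|$ if $j\in A$, $t\ge s_j$ and $a_{t-1}^{(j)}<1$. Otherwise put $b_t^{(j)}=0$.*

*(i) We have $\big\|\sum_{t\in I}\mathbf b_t\big\|\le7M$.*

*(ii) Suppose also that the epoch is gated and that no $j\in A$ is young at round $s_j$. Then there is a union $J\subseteq I$ of at most two intervals such that*

$$\bar t\in J,\qquad|J|\le2ML,\qquad\Big\|\sum_{t\in I\setminus J}\mathbf b_t\Big\|\le4.$$

The learner does not know $J$. The gate allows it to compete with $\mathbf 0$ outside $J$ and with the mature copy inside $J$. This leads to our main result.

**Theorem 1.** *Let the losses be convex with $\|\mathbf g_t\|\le G$. Consider any $T$, any interval $I\subseteq[1,T]$ and any $\mathbf u$ with $\|\mathbf u\|\le D$. If $1\le p\le2$ and $\lambda V\ge G$, where $V=\infty$ is allowed, then SGGT satisfies*

$$R_I(\mathbf u)\le650\,DG\min\left\{\sqrt T,\ \frac{T^{p/4}}{(\lambda c)^{p/2}}\sqrt{5+\log_2\min\{d,T\}}\right\}.\tag{7}$$

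*For all other $p$ and $V$, it satisfies $R_I(\mathbf u)\le DG\big(22\sqrt T+(\lambda c)^2\big)$.*

The second bound is of the kind given by standard composite analysis, and we include it to cover all parameters. The improvement is (7). We have not optimized the constants.

### 3.3 Lazy Update

A direct implementation takes $O(d)$ time per round, as SGFT does. Sparse inputs allow a faster one.

If $g_t^{(j)}=0$, then the penalty weight and the class of $j$ do not change within the epoch. Its entries in (3) are only truncated and rescaled. Each copy can therefore store

$$v^{(i)}=\rho\,[\mu_i-\tau\alpha^{(i)}]_+$$

with two shared scalars $\rho$ and $\tau$. Truncation adds $\eta/\rho$ to $\tau$, and normalization changes $\rho$. The number $\mu_i$ is rewritten only when its feature occurs.

Keep the positive entries with $\alpha^{(i)}>0$ in a heap ordered by $\mu_i/\alpha^{(i)}$, and remove them when they reach zero. Maintain the sums of $\mu_i^2$, $\mu_i\alpha^{(i)}$ and $(\alpha^{(i)})^2$ over all positive entries. These sums give $\|\mathbf v\|$ and $\langle\boldsymbol\alpha,\mathbf v\rangle$ in constant time. Each removal is charged to an insertion. For a linear model, an input with $s$ nonzero features thus costs $O((1+s)\log(2d))$ amortized arithmetic operations.

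## 4 Lower Bounds

Lower bounds in online learning usually use random signs [1]. Here the adversary must also stop the penalty from consuming the comparator's gain. It adds the drift $-\mathbf a_{t-1}$ to the subgradient, which refunds the penalty on nonnegative vectors.

The drift itself raises the penalty, so it grows exponentially and eventually exhausts the budget $\|\mathbf g_t\|\le G$. Spreading the random signs over many features makes the drift start smaller. For $p<2$, this lengthens the game by a logarithmic factor.

**Theorem 2.** *Consider any learner, which may know $T$ and may be randomized with integrable predictions. Let $\mathcal R=\mathbb E\max_{\|\mathbf u\|\le D}R_{[1,T]}(\mathbf u)$.*

*(i) Let $q=\min\{p,2\}$, and suppose $k_T=\min\{d,\lfloor\min\{N_T,T\}/8\rfloor\}\ge1$. For every $V$, some adversary forces*

$$\mathcal R\ge\frac{DG}{28}\sqrt{\min\Big\{T,\ N_T\big(1+(1-q/2)\ln k_T\big)\Big\}}-\frac{DG}2.$$

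*(ii) If $\lambda V<G$, some adversary forces $\mathcal R\ge D(G-\lambda V)\sqrt{T/12}-DG$.*

For $p<2$ and large $T$, we have $k_T\ge\min\{d,T^{1/3}\}$, and the second term attains the minimum in (i). For $p\ge2$, we have $N_T=T/\kappa^2$. Theorems 1 and 2 therefore give a complete classification.

**Corollary 1.** *Fix $p$, $\lambda c$ and $\lambda V/G$. As $T\to\infty$, uniformly in $d$, the minimax regret is*

$$\begin{cases}\Theta\big(DG\,T^{p/4}\sqrt{\log(1+\min\{d,T\})}\big)&\text{if }p<2\text{ and }\lambda V\ge G,\\[2pt]\Theta\big(DG\sqrt T\big)&\text{otherwise.}\end{cases}$$

## 5 Evaluation

Our evaluation is theoretical. Table 2 compares the rates.

**Table 2.** Regret for the frequency-aware objective

| Parameters | Theorem 1 of [15] | SGGT and lower bound |
|---|---|---|
| $p<2$, $V=\infty$ | not covered | $T^{p/4}\sqrt{\log(1+\min\{d,T\})}$ |
| $p<2$, $G\le\lambda V<\infty$ | $\sqrt T$ | $T^{p/4}\sqrt{\log(1+\min\{d,T\})}$ |
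| $p<2$, $\lambda V<G$ | $\sqrt T$ | $\sqrt T$ |
| $p\ge2$ | $\sqrt T$ | $\sqrt T$ |

Clipping was introduced in [15] for the sake of the regret proof, and the clipping level was never reached in the experiments reported there. Table 2 shows that clipping is unnecessary. For $p<2$, clipping below $G/\lambda$ even worsens the optimal rate.

The gate is what makes the improvement survive in high dimension. Without it, one can discard retired features and tune the routine (3). Lemma 2 and inequality (14) below then give regret $O(DG\sqrt{dN_T})$. This is no better than $\sqrt T$ once $d\ge T^{1-p/2}$, which is typical for text data. Theorem 1 replaces $d$ by $\log(1+\min\{d,T\})$.

These results concern the regularized objective of [15], and they make no claim about classification accuracy. The faster rate is possible because the penalty also limits the comparator. Indeed, the argument for idle epochs shows that, under a self-limiting penalty, no comparator beats $\mathbf 0$ by more than $O(DG\,N_T)$. For $p=1$, an $O(\sqrt T)$ bound is thus already met by the zero predictor. SGGT reduces $N_T$ to $\sqrt{N_T}$, up to the necessary logarithm, and does so on every interval.

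## 6 Conclusion

We determined the minimax rate of frequency-aware sparse online learning. It is polynomially smaller than $\sqrt T$ exactly when $p<2$ and $\lambda V\ge G$. A gated two-step method attains this rate and admits lazy updates, whereas SGFT does not attain it.

Two questions remain. SGGT uses the bounds $D$ and $G$, and we have not determined the price of adapting to both. It is also open whether the gate improves accuracy on real data.

## Appendix

Throughout, $D=G=1$. We omit the superscript $(j)$ when a single feature is under discussion.

### Proof of Lemma 1

**A linear inequality.** Consider any feature and any round $t\le n$ with $a_t<1$. Since $\lambda V\ge1$, clipping has not yet occurred. By (1) and convexity,

$$|g_t|^p\le N_n(a_t^p-a_{t-1}^p)\le N_n\,p\,a_t^{p-1}(a_t-a_{t-1}).\tag{8}$$

If $a_t>0$, Young's inequality gives $|g_t|\le|g_t|^p/(pa_t^{p-1})+(1-1/p)a_t$. Using $p\le2$ and $2N_n\le M$, we obtain

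$$2|g_t|\le a_t+M(a_t-a_{t-1}).\tag{9}$$

If $a_t=0$, then $g_t=0$, and (9) holds as well.

**Doubling.** Fix $j\in A$. Define

$$Q_\tau=\sum_{t=s_j}^\tau|g_t|,\qquad S_\tau=\sum_{t=s_j}^\tau a_t,$$

with both sums zero for $\tau<s_j$. Condition (6) says that $S_\tau<Q_\tau$ on $[s_j,\bar t]$. In particular, $a_{s_j}<1$.

Let $t_j$ be the last round in $[s_j,\bar t]$ with $a_{t_j}<1$. For $\tau\in[s_j,t_j]$, summing (9) gives $2Q_\tau\le S_\tau+Ma_\tau$. It follows that

$$Q_{t_j}<M,\qquad Q_{t_j}-S_{t_j}<M/2.\tag{10}$$

If also $\tau+M\le\bar t$, the monotonicity of $a_t$ gives

$$2Q_\tau\le S_\tau+Ma_\tau\le S_{\tau+M}\le Q_{\tau+M}.$$

Hence

$$Q_{t_j-lM}\le2^{-l}Q_{t_j}\qquad(l=0,1,2,\dots).\tag{11}$$

**At most one feature retires early.** Call $j\in A$ *early* if $t_j\le\bar t-2M$. Suppose that two features are early. For each of them, every round after $t_j$ contributes at most zero to $Q_{\bar t}-S_{\bar t}$. In each of the last $2M$ rounds, the two together contribute at most $\sqrt2-2$. By (10), their two values of $Q_{\bar t}-S_{\bar t}$ sum to less than $M-2M(2-\sqrt2)<0$. This contradicts (6).

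**Part (i).** If $j$ is not early, then $t_j-M>\bar t-3M$. Applying (11) with $l=1$ gives

$$\sum_{t\in I}b_t^{(j)}\le Q_{\bar t}\le2(Q_{\bar t}-Q_{t_j-M})\le2\sum_{t\in I,\ t>\bar t-3M}|g_t^{(j)}|.$$

By the triangle inequality and $\|\mathbf g_t\|\le1$, these entries together have norm at most $6M$.

If $j$ is early, then $b_t^{(j)}=0$ for $t>t_j+1$. Its entry is therefore at most $Q_{t_j}+1\le2M$. The full norm is at most $\sqrt{40}\,M\le7M$.

**Part (ii).** Put $l=L-2$, so that $2^l\ge2k$. Let $J$ consist of the rounds of $I$ in $(\bar t-ML,\bar t]$. If an early feature $j$ exists, add the rounds of $I$ in $(t_j-lM,t_j+1]$. Then $|J|\le2ML$.

For every $j\in A$, a round $t\in I\setminus J$ with $b_t^{(j)}\ne0$ satisfies $t\le t_j-lM$. Thus

$$\sum_{t\in I\setminus J}b_t^{(j)}\le Q_{t_j-lM}.$$

Recall that $n\ge ML$ in a gated epoch. There are two cases.

- If $d>M$, then $k\ge M$. By (11), $Q_{t_j-lM}\le Q_{t_j}/(2M)\le\sum_{t\in I}b_t^{(j)}/(2M)$. Part (i) bounds the norm by $7/2$.
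- If $d\le M$, then $k=d$, and $a_t\ge1/d$ for all $t\ge s_j$. Suppose $t_j-lM\ge s_j$. Then $Q_{t_j-(l-1)M}\ge S_{t_j-(l-1)M}\ge M/d$. By (11), $Q_{t_j}\ge2^{l-1}M/d\ge M$, contradicting (10). Hence $Q_{t_j-lM}=0$.

This proves Lemma 1. ∎

### Proof of Theorem 1

We first show that the routine competes, at no extra cost, with comparators whose entries switch on at different times.

**Lemma 2.** *Let $I=[s,\bar t]$ lie in one epoch. Let $\mathbf u_s\le\dots\le\mathbf u_{\bar t}$ be entrywise nondecreasing vectors in $W_+$. Then the routine (3) satisfies*

$$\sum_{t\in I}\langle\mathbf z_t,\mathbf v_t-\mathbf u_t\rangle\le\frac1\eta+5\eta\sum_{t\in I}\sum_{j\in F_t}(g_t^{(j)})^2.$$

*Proof.* The optimality condition of the first projection gives

$$2\eta\langle\boldsymbol\alpha_t,\mathbf v_t-\mathbf u_t\rangle\le2\langle\mathbf v_{t-1/2}-\mathbf v_t,\mathbf v_t-\mathbf u_t\rangle\le\|\mathbf v_{t-1/2}-\mathbf u_t\|^2-\|\mathbf v_t-\mathbf u_t\|^2.$$

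The second projection is nonexpansive, so

$$2\eta\langle\mathbf z_t-\boldsymbol\alpha_t,\mathbf v_t-\mathbf u_t\rangle\le\|\mathbf v_t-\mathbf u_t\|^2-\|\mathbf v_{t+1/2}-\mathbf u_t\|^2+\eta^2\|\mathbf z_t-\boldsymbol\alpha_t\|^2.$$

For $j\in F_t$, the two entries of $\mathbf z_t-\boldsymbol\alpha_t$ are $\pm g_t^{(j)}+\delta$. By (2) and $t>\kappa^2$, we have $0\le\delta\le2|g_t^{(j)}|$. Their squares therefore sum to at most $10(g_t^{(j)})^2$.

Since $\mathbf v_{t+1/2}\ge\mathbf 0$ and $\mathbf u_{t+1}\ge\mathbf u_t$,

$$\|\mathbf v_{t+1/2}-\mathbf u_{t+1}\|^2-\|\mathbf v_{t+1/2}-\mathbf u_t\|^2\le\|\mathbf u_{t+1}\|^2-\|\mathbf u_t\|^2.$$

Also, $\|\mathbf v_{s-1/2}-\mathbf u_s\|^2\le1+\|\mathbf u_s\|^2$. Add the first two displays and sum over $I$. The distance terms total at most $1+\|\mathbf u_{\bar t}\|^2\le2$. Dividing by $2\eta$ proves the claim. ∎

Next we analyze the gate.

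**Lemma 3.** *In a gated epoch,*

$$|y_t|\le4,\qquad y_t+\beta y_t^-\le\langle\mathbf z_t,\mathbf v_t\rangle.\tag{12}$$

*Moreover, for every interval $I$ in the epoch and each $x\in\{0,1\}$,*

$$\sum_{t\in I}y_t(m_t-x)\le\frac{B_x}\gamma+\gamma\Big(x+\frac1k\Big)\sum_{t\in I}y_t^2,\tag{13}$$

*where $B_0=1$ and $B_1=\ln(1+k)$.*

*Proof.* Write

$$\langle\mathbf f_t,\mathbf v_t\rangle=\langle\mathbf g_t,\mathbf o_t\rangle+\langle\boldsymbol\alpha_t,\mathbf v_t\rangle+\sum_{j\in F_t,\ \sigma}\big(a_t^{(j)}-a_{t-1}^{(j)}\big)v_t^{(j,\sigma)}.$$

The first term lies in $[-1,1]$, and the third lies in $[0,\sqrt2]$.

If $\chi_t=1$, the second term lies in $[0,1]$. Then $|y_t|\le4$ and $y_t^-\le\sum_{j\in F_t,\sigma}|g_t^{(j)}|v_t^{(j,\sigma)}$, which gives (12). If $\chi_t=0$, the second term exceeds one. Then $\langle\mathbf z_t,\mathbf v_t\rangle\ge\langle\mathbf f_t,\mathbf v_t\rangle>0=y_t$, and (12) holds again.

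For (13), put $\pi=1/k$ and define, for $m>-\pi$,

$$\Phi(m)=(x+\pi)\ln\frac{x+\pi}{m+\pi}-x+m\ge0.$$

This function decreases up to $m=x$ and increases afterwards. Clipping $m$ to $[0,1]$ therefore cannot increase it.

Before clipping, (5) multiplies $m_t+\pi$ by $1-\gamma y_t$, where $|\gamma y_t|\le1/2$. Since $-\ln(1-s)\le s+s^2$ for $|s|\le1/2$,

$$\begin{aligned}\Phi(m_{t+1})-\Phi(m_t)&\le-(x+\pi)\ln(1-\gamma y_t)-\gamma y_t(m_t+\pi)\\&\le\gamma y_t(x-m_t)+\gamma^2(x+\pi)y_t^2.\end{aligned}$$

On $[0,1]$, we have $\Phi\le1$ if $x=0$. If $x=1$, we have $\Phi\le(1+\pi)\ln(1+k)-1\le\ln(1+k)$. Summing over $I$ proves (13). ∎

We now prove the theorem. Steps 1 to 5 treat an interval $I\subseteq E_n$ with last round $\bar t$.

Fix $\mathbf u$ with $\|\mathbf u\|\le1$, and write $u^{(j)}=\sigma_j|u^{(j)}|$ with $\sigma_j=\pm1$. Let $\hat{\mathbf u}\in W_+$ have the entry $|u^{(j)}|$ at $(j,\sigma_j)$ and zero at $(j,-\sigma_j)$. Put $\phi_t^{(j)}=\sigma_jg_t^{(j)}+a_t^{(j)}$. By convexity,

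$$R_I(\mathbf u)\le\sum_{t\in I}\Big\{\langle\mathbf g_t,\mathbf w_t\rangle+r_t(\mathbf w_t)-\sum_j|u^{(j)}|\phi_t^{(j)}\Big\}.$$

Each copy of the routine satisfies $\langle\mathbf g_t,\mathbf o_t\rangle+r_t(\mathbf o_t)\le\langle\mathbf f_t,\mathbf v_t\rangle$.

**Step 1: plain epochs.** Lemma 2 with the constant comparator $\hat{\mathbf u}$ gives

$$R_I(\mathbf u)\le1/\eta+5\eta n=2\sqrt{5n}.$$

**Step 2: starting rounds and idle epochs.** Now let the epoch be idle or gated, and put $Z=\sqrt{ML}$. In an idle epoch, regard no feature as young. The rounds of $I$ at which $j$ is not young form a suffix of $I$, possibly empty. Among these rounds and $\bar t+1$, let $s_j$ be the largest minimizer of

$$\Lambda_j(\tau)=\sum_{t=\tau}^{\bar t}\phi_t^{(j)}.$$

This is the best-suffix choice familiar from Page's cumulative sum test [18].

Let $A=\{j:s_j\le\bar t\}$. For $j\in A$ and $\tau\in[s_j,\bar t]$, we have $\Lambda_j(s_j)-\Lambda_j(\tau+1)<0$. This implies (6), so Lemma 1 applies. Define

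$$C^*=\sum_j|u^{(j)}|\Lambda_j(s_j)\le0.$$

By minimality, $C^*$ is at most the sum of $|u^{(j)}|\phi_t^{(j)}$ over all pairs $(t,j)$ with $t\in I$ and $j$ not young.

For $t\ge s_j$, we have $\phi_t^{(j)}\ge-b_t^{(j)}$, because $\phi_t^{(j)}\ge0$ whenever $a_{t-1}^{(j)}\ge1$. Lemma 1(i) and the Cauchy–Schwarz inequality give $C^*\ge-7M$. In an idle epoch, therefore,

$$R_I(\mathbf u)\le7M\le7Z.$$

In Steps 3 to 5, the epoch is gated. Then $3\le L\le Z\le M$ and $\beta M=L/\beta=Z$. By (4),

$$R_I(\mathbf u)\le\sum_{t\in I}\langle\mathbf f_t',\mathbf v_t'-\hat{\mathbf u}\rangle+\Big(\sum_{t\in I}m_ty_t-C^*\Big).$$

**Step 3: the young features.** For any feature and any $\vartheta\in(0,1]$, we claim that

$$\sum_{t\le n:\ a_{t-1}<\vartheta}g_t^2\le N_n\vartheta+1.\tag{14}$$

Indeed, $g_t^2\le|g_t|^p$. By (8), the rounds with $a_t<\vartheta$ contribute at most $N_n\vartheta^p\le N_n\vartheta$. At most one further round has $a_{t-1}<\vartheta\le a_t$.

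Young features exist only if $d\le M$. In that case, (14) with $\vartheta=1/d$ bounds the sum of all their squared subgradients by $N_n+d\le2M$. Lemma 2 gives

$$\sum_{t\in I}\langle\mathbf f_t',\mathbf v_t'-\hat{\mathbf u}\rangle\le\frac1\eta+10\eta M=\sqrt5\,Z\Big(1+\frac2L\Big)\le4Z.\tag{15}$$

**Step 4: the total size of the gate losses.** By (14) with $\vartheta=1$, the squared subgradients of the mature features sum to at most $d(N_n+1)\le dM$. Apply (12) and Lemma 2 with the zero comparator:

$$\sum_{t\in I}y_t\le\sqrt5\,Z+\frac{\sqrt5}{Z}\,dM\le3dM.$$

For each feature, at most one of the two entries of $\mathbf f_t$ is negative. The entries of $\mathbf v_t$ lie in $[0,1]$, so

$$y_t^-\le\sum_j\big[|g_t^{(j)}|-a_t^{(j)}\big]_+.$$

A positive term requires $a_t^{(j)}<1$. By (9), it is then at most $\frac M2(a_t^{(j)}-a_{t-1}^{(j)})$. Hence $\sum_{t\in I}y_t^-\le dM/2$, and so $\sum_{t\in I}|y_t|\le4dM$.

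Since $|y_t|\le4$, we obtain $\sum_{t\in I}y_t^2\le16\min\{dM,n\}\le16kM$. Thus

$$\frac\gamma k\sum_{t\in I}y_t^2\le2\beta M=2Z.\tag{16}$$

**Step 5: the mature features.** Take $J$ from Lemma 1(ii). Let $\mathbf u_t$ be $\hat{\mathbf u}$ with the entries of all features with $s_j>t$ set to zero. This sequence is nondecreasing.

The quantity $C^*$ is the sum of $|u^{(j)}|\phi_t^{(j)}$ over the pairs with $s_j\le t\le\bar t$. We split these pairs into three groups.

- The pairs with $t\in J$ and $j$ mature contribute $\sum_{t\in J}\langle\mathbf f_t,\mathbf u_t\rangle$.
- The pairs with $t\in J$ and $j$ retired contribute at least zero.
- The pairs with $t\notin J$ contribute at least $-4$, by Lemma 1(ii).

Bounding the $\beta$ term of $\mathbf z_t$ by Lemma 1(i), we get

$$\sum_{t\in J}\langle\mathbf z_t,\mathbf u_t\rangle\le C^*+4+7\beta M.$$

Apply Lemma 2 to each maximal interval of $J$. There are at most two, and $|J|\le2ML$, so

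$$\sum_{t\in J}\langle\mathbf z_t,\mathbf v_t\rangle\le C^*+4+7Z+\frac2\eta+10\eta ML=C^*+4+(7+4\sqrt5)Z\le C^*+18Z.$$

By (12),

$$y_t+\gamma y_t^2\le y_t+\frac\beta2|y_t|=\Big(1+\frac\beta2\Big)y_t+\beta y_t^-\le\Big(1+\frac\beta2\Big)\langle\mathbf z_t,\mathbf v_t\rangle.$$

Since $C^*\le0$ and $\beta\le1$, it follows that

$$\sum_{t\in J}(y_t+\gamma y_t^2)\le C^*+27Z.\tag{17}$$

Because $\bar t\in J$, the set $I\setminus J$ also has at most two maximal intervals. Apply (13) with $x=1$ on the intervals of $J$ and with $x=0$ on those of $I\setminus J$. Using (16), (17) and $1+\ln(1+k)\le L$, we obtain

$$\sum_{t\in I}m_ty_t\le\sum_{t\in J}(y_t+\gamma y_t^2)+\frac\gamma k\sum_{t\in I}y_t^2+\frac{2L}\gamma\le C^*+27Z+2Z+16Z.$$

Together with (15), this proves $R_I(\mathbf u)\le49Z$ in a gated epoch.

**Step 6: summing over epochs.** Let $I\subseteq[1,T]$ be any interval. Each round $t\le\kappa^2$ contributes at most one to the regret. If the penalty is self-limiting, such a round contributes at most zero, because

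$$a_t^{(j)}\ge\min\big\{\kappa|g_t^{(j)}|/\sqrt t,\ 1\big\}\ge|g_t^{(j)}|.$$

Every epoch that meets $I$ has $n<2T$. For $s\in[1/4,1/2]$, the sum over these powers of two satisfies

$$\sum_nn^s\le\frac{(2T)^s}{1-2^{-s}}\le7.5\,T^s,$$

and the constant is at most $4.83$ when $s=1/2$.

If the penalty is not self-limiting, all epochs are plain. The regret is then at most $\kappa^2+2\sqrt5\cdot4.83\sqrt T\le\kappa^2+22\sqrt T$.

If it is self-limiting, each epoch contributes at most $49\sqrt{\min\{n,ML\}}$. Here $M\le3N_n$ and $L\le5+\log_2\min\{d,T\}$. Sum once with $s=1/2$ and once with $s=p/4$. Since $49\cdot\sqrt3\cdot7.5<650$, we obtain (7). ∎

### Proof of Theorem 2

We specify vectors $\mathbf g_t$ with $\|\mathbf g_t\|\le1$ and use the nonnegative hinge-type losses

$$\ell_t(\mathbf w)=\big[\|\mathbf w_t\|+2+\langle\mathbf g_t,\mathbf w\rangle\big]_+.$$

Each is affine on an open set containing $\mathbf w_t$ and the unit ball. The regret thus equals that for the linear losses $\langle\mathbf g_t,\cdot\rangle$. Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs.

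**Part (i).** Write $N=N_T$, $k=k_T$ and $\omega=(1-q/2)\ln k$. Set

$$K_0=\tfrac18\min\{T,N(1+\omega)\}\ge k,\qquad\nu=\lfloor K_0/k\rfloor,\qquad K=k\nu\in[K_0/2,K_0].$$

Let $\mathbf g_t=\mathbf 0$ for $t\le T-K$. Divide the last $K$ rounds into $k$ blocks of length $\nu$. In block $j$, set

$$\mathbf g_t=-\mathbf a_{t-1}+\tfrac12\epsilon_t\mathbf e_j.$$

We first check that $\|\mathbf g_t\|\le1$. Features $j>k$ are never touched. For $j\le k$, put $\bar a_t=\lambda h_{t,q}^{(j)}$. Since $q\le p$, we have $a_t^{(j)}\le\bar a_t$.

Let $\iota_t$ be the indicator that $t$ lies in block $j$. In the last $K$ rounds, $(\kappa/\sqrt t)^q\le2/N$ and $|g_t^{(j)}|^q\le2\bar a_{t-1}^q+\iota_t/2$. Therefore

$$\bar a_t^q\le(1+4/N)\,\bar a_{t-1}^q+\iota_t/N.$$

Iterating, and using $(1+\omega)/2\le e^{(\omega-1)/2}$, gives

$$\bar a_T^q\le\frac\nu Ne^{4K/N}\le\frac{1+\omega}{8k}e^{(1+\omega)/2}\le\frac{e^\omega}{4k}=\frac{k^{-q/2}}4.$$

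Hence $a_t^{(j)}\le1/(2\sqrt k)$ for all $t$. It follows that $\|\mathbf a_t\|\le1/2$ and $\|\mathbf g_t\|\le1$.

Since $\mathbf a_t\ge\mathbf a_{t-1}\ge\mathbf 0$, the learner's cost in a round of block $j$ satisfies

$$\langle\mathbf g_t,\mathbf w_t\rangle+r_t(\mathbf w_t)\ge\tfrac12\epsilon_tw_t^{(j)}.$$

The right side has mean zero. The learner's expected total cost is therefore nonnegative.

Let $X_j$ be the sum of the signs in block $j$. For $\mathbf u\ge\mathbf 0$, the total cost telescopes to

$$\langle\mathbf a_T,\mathbf u\rangle+\tfrac12\sum_{j\le k}u^{(j)}X_j.$$

Choose $u^{(j)}=1/\sqrt k$ when $j\le k$ and $X_j<0$, and $u^{(j)}=0$ otherwise. We have $\mathbb EX_j^2=\nu$ and $\mathbb EX_j^4\le3\nu^2$. Hölder's inequality gives $\mathbb E|X_j|\ge\sqrt{\nu/3}$, and symmetry gives $\mathbb EX_j^-\ge\sqrt{\nu/12}$. Consequently,

$$\mathcal R\ge\sqrt{K/48}-\frac12\ge\frac1{28}\sqrt{\min\{T,N(1+\omega)\}}-\frac12.$$

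**Part (ii).** In all $T$ rounds, set

$$\mathbf g_t=\big(-a_{t-1}^{(1)}+(1-\lambda V)\epsilon_t\big)\mathbf e_1.$$

Clipping ensures that $\|\mathbf g_t\|\le1$. As in part (i), the learner's expected cost is nonnegative. Choose $\mathbf u=\mathbf e_1$ if $\sum_t\epsilon_t<0$, and $\mathbf u=\mathbf 0$ otherwise. The same calculation bounds its expected cost by $1-(1-\lambda V)\sqrt{T/12}$. This proves Theorem 2. ∎
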